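\documentclass{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{pro}{Proposition}[section]
\newtheorem{them}[pro]{Theorem}

\begin{document}

\title{A Short Proof of Finite Termination for Generalized Benders Decomposition with Vector Conic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wei and Ali on finite termination of generalized Benders decomposition for mixed-integer nonlinear programming problems (MINLPs) with a conic constraint in Banach spaces. Two nearby iterates are compared in the order of the cone, and a small multiple of a Slater vector absorbs the difference between their constraint values. The proof needs no norm bound, convergence or semicontinuity of Lagrange multipliers, and no perturbation function. We also settle the scope of the theorem when the master variable ranges over a compact set that is not discrete. In that case the number of optimality cuts is still finite, arbitrary feasibility cuts can prevent termination, and sufficiently deep ones cannot.
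\end{abstract}

\noindent {\bf Key words.} {\it Generalized Benders decomposition; MINLP; Conic constraint; Finite termination}

\noindent {\bf AMS subject classifications.} {\it 90C11, 90C25, 90C48}

\section{Introduction}

A model that mixes discrete and continuous decisions often becomes convex once the discrete decisions are fixed. A general problem of this type is
\begin{equation}\label{vop}
{\rm (VOP)} \left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{x,\,y} & f(x,y)\\
{\rm subject\ to} & g(x,y)\preceq_K 0,\\
 & x\in X,\ y\in Y,
\end{array}
\right.
\end{equation}
where $g$ maps into a Banach space ordered by a cone $K$, and the data are convex in $x$. Generalized Benders decomposition lets a master problem propose a value of $y$ and then solves the resulting subproblem in $x$. The master problem receives an optimality cut if the subproblem is feasible and a feasibility cut if it is not. We write $V$ for the set of $y\in Y$ with a feasible subproblem.

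The method originates with Benders \cite{B}. Geoffrion \cite{Ge} extended it to convex subproblems and proved finite $\varepsilon$-convergence in finite dimensions for compact $Y\subset V$ and uniformly bounded multipliers. Hogan \cite{Ho} derived convergence from the cutting plane theory of Eaves and Zangwill \cite{EZ}, and Flippo and Rinnooy Kan \cite{FR} treated general dual functions. For such functions, the preprint \cite{OO} announces finite $\varepsilon$-termination under a condition called uniform local strongness. When $Y$ is finite, termination follows from the familiar observation that iterates do not repeat (cf. \cite{Ge,HO}).

Wei and Ali \cite{WA} carried the method over to problem (VOP). Their main result \cite[Theorem 4.4]{WA} asserts finite termination for every tolerance $\varepsilon>0$ under the following hypotheses: $X$ and $Y$ are compact, $f$ and $g$ are continuous, every feasible subproblem satisfies the Slater condition, and the multiplier mapping is locally bounded on $V$. Their proof follows the plan of Geoffrion. It takes a weak$^*$ limit of multipliers by the Banach--Alaoglu theorem, proves joint continuity of the dual function and upper semicontinuity of the multiplier mapping, and identifies the limiting value through a duality theory for perturbation functions.

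A more elementary route is known for cutting plane methods. It goes back to Kelley \cite{K}; see \cite[Sections 3 and 4]{GM} for a recent instance. If the cuts have a common modulus of continuity, then iterates that violate their own cuts by a fixed amount stay apart, and compactness limits their number. To use this for (VOP), one bounds the multipliers in norm and deduces equicontinuity of the cuts. We keep Kelley's comparison of two iterates but dispense with both of these steps. They are replaced by the order inequality
$$
g(x,y)+t\,g(\hat x,y)\preceq_K g(x,y'),
$$
which holds for any fixed $t>0$ when $y$ and $y'$ are near a point for which $\hat x$ is a Slater point. Every positive functional preserves this inequality, whatever its norm. The proof then consists of the definition of a multiplier and one chain of inequalities.

The scope of the theorem needs a comment. In \cite{WA}, $Y$ is called a set with discrete variables, a term that is not defined there. If it means that $Y$ is a discrete set, Theorem \ref{main}(ii) below gives the theorem of \cite{WA} as stated. If $Y$ may be any compact set, the proof in \cite{WA} takes for granted that the iterates lie in $V$, and so it excludes only runs with infinitely many optimality cuts. Theorem \ref{main}(i) proves this for every compact $Y$. The unrestricted termination claim is false under this second reading (Example 4.1), and it becomes true when the feasibility cuts are deep enough (Theorem \ref{deep}).

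Section 2 fixes notation and assumptions. Section 3 recalls the multipliers that define the cuts. Section 4 states the algorithm and proves the convergence theorems, and Section 5 concludes. No result of \cite{WA} is used.

\section{Preliminaries}

Let $E$ and $Z$ be real Banach spaces and $D$ a normed linear space. Let $K\neq Z$ be a closed convex cone in $Z$ with nonempty interior. We write $z\preceq_K z'$ for $z'-z\in K$ and $z\prec_K z'$ for $z'-z\in{\rm int}(K)$. The {\it dual cone} is
$$
K^+:=\{u^*\in Z^*:\langle u^*,z\rangle\geq 0\ \ {\rm for\ all}\ z\in K\}.
$$
Let $X\subset E$ be convex, $Y\subset D$, $f:X\times Y\to\mathbb{R}$ and $g:X\times Y\to Z$. For each $y\in Y$, the function $f(\cdot,y)$ is convex and $g(\cdot,y)$ is {\it $K$-convex}, that is, it satisfies the convexity inequality with respect to $\preceq_K$. Put
\begin{align*}
V&:=\{y\in Y: g(x,y)\preceq_K0\ \ {\rm for\ some}\ x\in X\},\\
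v(y)&:=\inf\{f(x,y):x\in X,\ g(x,y)\preceq_K0\}.
\end{align*}
Throughout, $V\neq\emptyset$ and the following assumption is in force. It consists of the hypotheses of \cite[Theorem 4.4]{WA}, including the standing assumption of that paper, with local boundedness of the multipliers omitted.

\medskip
(A) {\it The sets $X$ and $Y$ are compact, $f$ and $g$ are continuous on $X\times Y$, and each $y\in V$ has a Slater point, that is, a point $\hat x\in X$ with $g(\hat x,y)\prec_K0$.}
\medskip

Being continuous on a compact metric space, $f$ and $g$ are bounded and uniformly continuous. The set $V$ is compact, since it is the projection of the compact set $g^{-1}(-K)$. For $y\in V$ the infimum defining $v(y)$ is attained.

\section{Duality for the convex subproblems}

The cuts are built from the functions
$$
L(y,u^*):=\min_{x\in X}\{f(x,y)+\langle u^*,g(x,y)\rangle\},\qquad
G(y,z^*):=\min_{x\in X}\langle z^*,g(x,y)\rangle .
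$$

\begin{definition}
A functional $u^*\in K^+$ is an optimal Lagrange multiplier at $y\in V$ if some $\bar x\in X$ attains the minimum defining $L(y,u^*)$ and satisfies $g(\bar x,y)\preceq_K0$ and $\langle u^*,g(\bar x,y)\rangle=0$. The set of these multipliers is denoted by $U(y)$.
\end{definition}

For $u^*\in U(y)$ the definition gives $L(y,u^*)=f(\bar x,y)\geq v(y)$, that is,
\begin{equation}\label{mult}
f(x,y)+\langle u^*,g(x,y)\rangle\geq v(y)\quad\forall x\in X.
\end{equation}
The main proof uses nothing about multipliers except \eqref{mult} and $u^*\in K^+$. In particular it does not use the next proposition, a classical fact that we include to show that the steps of the algorithm can be carried out.

\begin{pro}\label{exist}
{\rm (i)} If $y\in V$, then $U(y)\neq\emptyset$.

{\rm (ii)} If $y\in Y\setminus V$, then $G(y,z^*)>0$ for some $z^*\in K^+$ with $\|z^*\|=1$.
\end{pro}

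{\bf Proof.} Both parts follow from the Hahn--Banach separation theorem \cite[Theorem 3.4]{R}: two disjoint nonempty convex sets in a normed space are separated by a nonzero continuous linear functional if one is open, and are separated with a positive gap if one is compact and the other closed.

(i) By the definition of $v(y)$, the open convex cone $C:=(-\infty,0)\times(-{\rm int}(K))$ does not meet the convex set
$$
\{(s,z): f(x,y)-v(y)\leq s\ {\rm and}\ g(x,y)\preceq_K z\ {\rm for\ some}\ x\in X\}.
$$
So some $(\lambda,u^*)\in\mathbb{R}\times Z^*$ is negative on $C$ and nonnegative on this set. It follows that $\lambda\geq0$, $u^*\in K^+$ and
$$
\lambda(f(x,y)-v(y))+\langle u^*,g(x,y)\rangle\geq0\quad\forall x\in X.
$$
A Slater point $\hat x$ rules out $\lambda=0$, because $(-1,g(\hat x,y))\in C$. Scale so that $\lambda=1$, and let $\bar x$ be a feasible point attaining $v(y)$. The inequality at $\bar x$ forces $\langle u^*,g(\bar x,y)\rangle=0$. Hence $\bar x$ attains $L(y,u^*)$ and $u^*\in U(y)$.

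(ii) The set $g(X,y)+K$ is convex and omits $0$. It is closed, as the sum of a compact set and a closed set. Thus some $z^*$ of norm one has a positive infimum on it. This gives $G(y,z^*)>0$ and, since $K$ is a cone, $z^*\in K^+$. $\Box$

\section{Generalized Benders decomposition and its finite termination}

The following is Algorithm 1 of \cite{WA} in the present notation.

\medskip
{\bf Algorithm 1} (tolerance $\varepsilon>0$)

{\bf Step 1}: Choose $y_1\in V$, $u_1^*\in U(y_1)$ and $z_1^*\in K^+$ of norm one. Put $T^1=S^1:=\{1\}$ and $k:=1$.

{\bf Step 2}: Put ${\rm UBD}^k:=\min_{i\in T^k}v(y_i)$, and find a solution $(y_{k+1},\eta_{k+1})$ of
\begin{equation}\label{rmp}
\left\{
\begin{array}{ll}
\mathop{\rm minimize}\limits_{y\in Y,\,\eta\in\mathbb{R}} & \eta\\
{\rm subject\ to} & L(y,u_i^*)\leq\eta\quad\forall i\in T^k\quad\mbox{(optimality cuts)},\\
 & G(y,z_i^*)\leq0\quad\forall i\in S^k\quad\mbox{(feasibility cuts)}.
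\end{array}
\right.
\end{equation}
Stop if ${\rm UBD}^k\leq\eta_{k+1}+\varepsilon$.

{\bf Step 3}: Carry out (a) or (b), then increase $k$ by one and go to Step 2.

{\bf (a)} $y_{k+1}\in V$. Stop if $v(y_{k+1})\leq\eta_{k+1}+\varepsilon$. Otherwise choose $u_{k+1}^*\in U(y_{k+1})$, and put $T^{k+1}:=T^k\cup\{k+1\}$ and $S^{k+1}:=S^k$.

{\bf (b)} $y_{k+1}\notin V$. Choose $z_{k+1}^*\in K^+$ of norm one with $G(y_{k+1},z_{k+1}^*)>0$, and put $T^{k+1}:=T^k$ and $S^{k+1}:=S^k\cup\{k+1\}$.
\medskip

For each $y\in V$ the pair $(y,v(y))$ satisfies all the cuts. The cuts are continuous in $y$ and $Y$ is compact, so \eqref{rmp} has a solution, and $\eta_{k+1}$ is a lower bound for the value of (VOP). Either stopping test therefore certifies an $\varepsilon$-optimal solution.

We now prove the main theorem.

\begin{them}\label{main}
Suppose that {\rm (A)} holds and let $\varepsilon>0$.

{\rm (i)} Every run of Algorithm 1 generates only finitely many optimality cuts.

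{\rm (ii)} If $Y\setminus V$ is finite, then Algorithm 1 terminates after finitely many steps. This is so, in particular, if $Y$ is discrete or if $Y=V$.
\end{them}

{\bf Proof.} (i) Let $T:=\bigcup_kT^k$. If $i<j$ belong to $T$, then $(y_j,\eta_j)$ satisfies the $i$th optimality cut and fails the test of Step 2. Thus
\begin{equation}\label{gap}
L(y_j,u_i^*)\leq\eta_j<{\rm UBD}^{j-1}-\varepsilon\leq v(y_i)-\varepsilon .
\end{equation}
Suppose that $T$ is infinite. Then the sequence $(y_i)_{i\in T}$ has a cluster point $\bar y\in V$. Take a Slater point $\hat x$ for $\bar y$, and fix $t>0$ with $t(\max f-\min f)\leq\varepsilon/2$. As $y,y'\to\bar y$, uniform continuity gives
$$
g(x,y)-g(x,y')+t\,g(\hat x,y)\longrightarrow t\,g(\hat x,\bar y)\in-{\rm int}(K)
$$
and $f(x,y)-f(x,y')\to0$, both uniformly in $x$. Hence there are $i<j$ in $T$ such that, for all $x\in X$,
\begin{equation}\label{order}
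g(x,y_i)+t\,g(\hat x,y_i)\preceq_K g(x,y_j)\quad{\rm and}\quad f(x,y_i)-\varepsilon/2\leq f(x,y_j).
\end{equation}
Apply $u_i^*\in K^+$ to the first inequality and add the second. Then use \eqref{mult} at $x$ and at $\hat x$:
\begin{align*}
f(x,y_j)+\langle u_i^*,g(x,y_j)\rangle
&\geq f(x,y_i)+\langle u_i^*,g(x,y_i)\rangle+t\langle u_i^*,g(\hat x,y_i)\rangle-\varepsilon/2\\
&\geq v(y_i)+t\big(v(y_i)-f(\hat x,y_i)\big)-\varepsilon/2\\
&\geq v(y_i)-\varepsilon .
\end{align*}
Minimizing over $x\in X$ contradicts \eqref{gap}.

(ii) A point of $Y\setminus V$ is visited at most once, since it violates the feasibility cut that it generates. So Step 3(b) occurs finitely often, and by (i) so does Step 3(a). Finally, a compact discrete set is finite. $\Box$

\medskip
{\bf Remark 4.1.} (a) When $Y$ is finite, continuity of $f$ and $g$ in $x$ is the same as joint continuity. Thus Theorem \ref{main} also contains the second convergence theorem of Wei and Ali \cite[Theorem 4.5]{WA}.

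(b) Evaluating \eqref{mult} at a Slater point is the classical way to bound multipliers in norm (cf. Uzawa \cite{U} and \cite{NO}). That argument shows that the local boundedness assumed in \cite{WA} already follows from (A), so omitting it does not enlarge the class of problems. The gain is in the proof, where \eqref{order} lets us use the inequality at the Slater point directly.

\medskip
The remainder of this section concerns infinite $Y\setminus V$, which can occur only if $Y$ is not discrete. Grothey, Leyffer and McKinnon \cite{GL} observed that feasibility cuts can keep Benders decomposition from converging on nonlinear problems. The next example shows that this can happen under (A) with bounded multipliers.

\medskip
{\bf Example 4.1.} Let $X=[0,1]$ and $Y=\{-2,0\}\cup\{1/n:n\geq1\}$. Let $Z=\mathbb{R}^2$ with the Euclidean norm, $K=\mathbb{R}^2_+$, and
$$
f(x,y)=-y,\qquad g(x,y)=(y+1,\,y-1).
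$$
Then $V=\{-2\}$, assumption (A) holds and $U(-2)=\{0\}$. Take $\varepsilon=1$, $y_1=-2$, $u_1^*=0$ and
$$
z_k^*:=\frac{(k-1,\,k+1)}{\sqrt{2k^2+2}},\qquad\mbox{so that}\qquad G(y,z_k^*)=\frac{2(ky-1)}{\sqrt{2k^2+2}} .
$$
If $T^k=\{1\}$ and $S^k=\{1,\dots,k\}$, the constraints of \eqref{rmp} reduce to $\eta\geq-y$ and $y\leq1/k$. Its solution is $(y_{k+1},\eta_{k+1})=(1/k,-1/k)$, and ${\rm UBD}^k=2>\eta_{k+1}+\varepsilon$. Moreover $y_{k+1}\notin V$ and $G(1/k,z_{k+1}^*)>0$, so Step 3(b) may choose $z_{k+1}^*$. By induction, this run never stops.

\medskip
The cuts in this example become arbitrarily shallow. To exclude this, we measure each feasibility cut against the greatest possible depth
$$
\rho(y):=\sup\{G(y,z^*):z^*\in K^+,\ \|z^*\|=1\}.
$$
By Proposition \ref{exist}(ii), $\rho>0$ on $Y\setminus V$. Hence the rule in the next theorem can always be followed when $\theta<1$.

\begin{them}\label{deep}
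Suppose that {\rm (A)} holds, and let $\varepsilon>0$ and $\theta\in(0,1]$. If every functional $z_k^*$ chosen in Step {\rm 3(b)} satisfies $G(y_k,z_k^*)\geq\theta\rho(y_k)$, then Algorithm 1 terminates after finitely many steps.
\end{them}

{\bf Proof.} Consider an infinite run and a cluster point $\bar y$ of its iterates. By Theorem \ref{main}(i), $y_k\notin V$ for all large $k$. Therefore $\bar y\notin V$, since a Slater point for $\bar y$ would be feasible for all nearby $y$. Thus $\rho(\bar y)>0$.

Put $d(y,y'):=\max_{x\in X}\|g(x,y)-g(x,y')\|$, which tends to $0$ with $\|y-y'\|$. For $\|z^*\|=1$ we have $|G(y,z^*)-G(y',z^*)|\leq d(y,y')$, so $\rho$ is continuous. For large $i<j$, the point $y_j$ satisfies the $i$th feasibility cut, and hence
$$
\theta\rho(y_i)\leq G(y_i,z_i^*)-G(y_j,z_i^*)\leq d(y_i,y_j).
$$
Letting $i<j$ tend to infinity along a subsequence whose iterates converge to $\bar y$, we get $\rho(\bar y)\leq0$, a contradiction. $\Box$

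\section{Conclusions}

The termination theorem of Wei and Ali follows from compactness, the defining inequality \eqref{mult} of a multiplier and the order comparison \eqref{order}. The argument uses no topology on the dual space, and convexity serves only to make the cuts exist. Theorem \ref{main} shows that the number of optimality cuts is finite for every compact $Y$, and it gives termination with arbitrary cuts whenever $Y\setminus V$ is finite. Without that finiteness, Example 4.1 shows that some restriction on the feasibility cuts is needed, and Theorem \ref{deep} supplies one that suffices.

\end{document}
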